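# The exact step size range of the shrinking projection method for split variational inclusions and nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how far the step size restriction $\gamma<2/L$, $L=\|A\|^2$, can be relaxed in the shrinking projection method of Chang, Zhao, Ma and Wang. Step sizes, resolvent parameters and averaging times $t_n$ are assumed bounded away from $0$, and relaxation weights $\alpha_n$ bounded away from $1$. A single step larger than $2/L$ can make the method fail, even for a convex gradient flow in the plane. For $\gamma=2/L$ and nondecreasing $t_n$, the method solves every consistent problem in Hilbert spaces if and only if $\sum t_n^{-2}=\infty$. Thus averaging for too long destroys convergence; the counterexample is an infinite-dimensional split feasibility problem. Gradient flows need no series condition, and for linear semigroups the exact bound is $\gamma L\le(2+8\alpha_n)/(1+3\alpha_n)$.

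**MSC:** 47H20; 47J25; 47H05.

**Key Words:** split variational inclusion; nonexpansive semigroup; shrinking projection method; step size; counterexample.

## 1 Introduction

All Hilbert spaces are real. A *nonexpansive semigroup* on $H_1$ is a family $\mathfrak T=\{T(s):s\ge0\}$ of nonexpansive self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its set of common fixed points is $\mathrm{Fix}(\mathfrak T)$, and its means are
$$S_tx=\frac1t\int_0^tT(s)x\,ds .$$
It is a *gradient flow* if it is generated by $-\partial\varphi$ for a lower semicontinuous convex function $\varphi$ with dense domain.

Let $A:H_1\to H_2$ be bounded and linear with $L=\|A\|^2>0$. Let $B_1,B_2$ be maximal monotone on $H_1,H_2$, and write $J_r^B=(I+rB)^{-1}$. The split variational inclusion problem of Moudafi [2] asks for a point of
$$\Omega=\{x:0\in B_1x,\ 0\in B_2(Ax)\}.$$
When $B_1,B_2$ are the normal cones of closed convex sets $C,Q$, the resolvents are the projections $P_C,P_Q$, and this is the *split feasibility problem*.

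Byrne et al. [3] approximated points of $\Omega$ by
$$x_{n+1}=J_r^{B_1}\big(x_n-\gamma A^*(I-J_r^{B_2})Ax_n\big),\qquad 0<\gamma<2/L,$$
and Kazmi and Rizvi [4] added the fixed point constraint of one nonexpansive mapping. Chang, Zhao, Ma and Wang [1] then used the shrinking projections of [5] to reach $\Gamma=\Omega\cap\mathrm{Fix}(\mathfrak T)$. With variable steps, their method starts from $x_1=x_0$, $C_1=H_1$ and reads
$$\begin{cases}z_n=x_n-\gamma_nA^*(I-J_{r_n}^{B_2})Ax_n,\qquad u_n=J_{r_n}^{B_1}z_n,\\ v_n=S_{t_n}u_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)v_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{1.1}$$
Their Theorem 3.4 gives strong convergence for $\gamma_n\equiv\gamma\in(0,2/L)$ and $t_n\to\infty$. Their asymptotically nonexpansive version is discussed in Section 4.2.

We always assume that $\Gamma\ne\emptyset$ and
$$0\le\alpha_n\le c<1,\qquad \gamma_n,\,r_n,\,t_n\ge b>0.\tag{1.2}$$
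We say that (1.1) *succeeds* if $\{x_n\}$ is well defined and converges strongly to a point of $\Gamma$.

Prompted by [1], we ask for which step sizes success is guaranteed. Put
$$\varepsilon_n=2-\gamma_nL+1/t_n .$$
For fixed $L$ and fixed parameters satisfying (1.2), the answers are as follows.

| Semigroups | (1.1) succeeds for all problems and all $x_0$ if and only if |
|---|---|
| nonexpansive (for nonincreasing $\varepsilon_n$) | $\gamma_nL\le2$ for all $n$, and $\sum\varepsilon_n^2=\infty$ |
| gradient flows | $\gamma_nL\le2$ for all $n$ |
| linear | $\gamma_nL\le(2+8\alpha_n)/(1+3\alpha_n)$ for all $n$ |

The first line is the main result. At $\gamma_n=2/L$ the map $x_n\mapsto z_n$ may be a reflection, and a long mean of a nonlinear semigroup can undo it up to an error of order $1/t_n$. We construct a problem on which square summable errors of this kind never bring the iterates to a solution.

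Without a semigroup, relaxation is known to permit steps beyond $2/L$; see Giselsson [6] and Bartz, Dao and Phan [7]. Our linear case uses their composition argument and the rotation test of [8]. Shehu [9] studies sharp step sizes for reflected splitting methods. The nearly circular gradient orbits in Theorem 3.2 go back to Baillon [10], and revealing one new direction per iteration, as in Theorem 3.4, is a device from complexity theory [11].

## 2 Preliminaries

We collect the standard facts and auxiliary results needed below.

**Lemma 2.1** ([12, Chapters II, III], [13, Chapters 21, 23]) Let $B$ be maximal monotone on $H$.

(i) The graph of $B$ is closed, and $J_r^B$ and $I-J_r^B$ are firmly nonexpansive. If $B^{-1}(0)\ne\emptyset$, then $r\mapsto J_r^Bx$ is continuous on $(0,\infty)$ and has a strong limit as $r\to\infty$.

(ii) If $B$ has dense domain, then $-B$ generates a nonexpansive semigroup on $H$ with fixed point set $B^{-1}(0)$. Every Lipschitz solution of $u'\in-Bu$ is an orbit. If $B=\partial\varphi$, every orbit is locally absolutely continuous on $(0,\infty)$ and solves this inclusion almost everywhere.

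(iii) Every nonempty bounded monotone subset of $H\times H$ lies in the graph of a maximal monotone operator with domain $H$.

For (iii), extend the inverse to a maximal monotone operator with bounded domain; such an operator is surjective.

In (1.1), write
$$\beta_n=1-\alpha_n,\qquad d_n=v_n-x_n,\qquad G_n=(I-J_{r_n}^{B_2})Ax_n .$$
The inequality added at step $n$, called the $n$-th *cut*, is
$$\langle z-x_n,d_n\rangle\ge\tfrac12\beta_n\|d_n\|^2.\tag{2.1}$$
For $p\in\Gamma$, firm nonexpansiveness and the variance identity give
$$\|G_n\|^2\le\langle A^*G_n,x_n-p\rangle,\qquad\|u_n-p\|^2\le\|z_n-p\|^2-\|z_n-u_n\|^2,\tag{2.2}$$
$$\frac1{t_n}\int_0^{t_n}\|T(s)u_n-v_n\|^2ds\le\|u_n-p\|^2-\|v_n-p\|^2.\tag{2.3}$$

**Lemma 2.2** Suppose that every cut contains $\Gamma$, and let $p\in\Gamma$. Then $\sum\|d_n\|^2<\infty$, and $\{x_n\}$, $\{v_n\}$ converge strongly to the same point $x^*$. Moreover:

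(i) if $\|u_n-p\|^2-\|v_n-p\|^2\to0$, then $x^*\in\mathrm{Fix}(\mathfrak T)$;

(ii) if $z_n,u_n\to x^*$ along a subsequence, then $x^*\in\Omega$;

(iii) if $x^*\in\Gamma$, then $x^*=P_\Gamma x_0$.

**Proof** We have $\|x_n-x_0\|\le\mathrm{dist}(x_0,\Gamma)$ and
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2\qquad(m\ge n).$$
Also $\beta_n\|d_n\|\le2\|x_{n+1}-x_n\|$ by (2.1). These facts prove the first assertion and (iii).

In case (i), (2.3) yields
$$\frac1{t_n}\int_0^{t_n}\|T(s)u_n-x^*\|^2ds\to0.\tag{2.4}$$
For $0<h\le b/2$, average the inequality
$$\|T(h)x^*-x^*\|\le\|x^*-T(s)u_n\|+\|T(s+h)u_n-x^*\|$$
over $s\in[0,t_n/2]$. Then (2.4) gives $T(h)x^*=x^*$, which suffices.

In case (ii), $A^*G_n\to0$ along the subsequence, so $G_n\to0$ by (2.2). Now pass to the limit in $(z_n-u_n)/r_n\in B_1u_n$ and $G_n/r_n\in B_2(Ax_n-G_n)$. ∎

**Lemma 2.3** If $\mathfrak T$ is linear, then $\|S_tx\|^2+\frac13\|x-S_tx\|^2\le\|x\|^2$.

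**Proof** The claim is equivalent to $\|S_t-\frac14I\|\le\frac34$. By Sz.-Nagy's theorem [14], the complexified semigroup is a compression of a unitary group. By the spectral theorem it suffices to prove
$$\Big|\frac{e^{i\omega}-1}{i\omega}-\frac14\Big|\le\frac34\qquad(\omega\in\mathbb R).$$
This is the known Wilker-type inequality $F(\omega):=\omega^2+\omega\sin\omega+4\cos\omega-4\ge0$. To verify it, note that $F$ is even, $F(0)=F'(0)=0$, and
$$\Big(\frac{F'(\omega)}{2+\cos\omega}\Big)'=\frac{(1-\cos\omega)^2}{(2+\cos\omega)^2}\ge0.\qquad∎$$

## 3 Main Results

Condition (1.2) is in force throughout this section. We begin with the convergence theorem that the examples will match.

**Theorem 3.1** Let $\gamma_nL\le2$ for all $n$, and assume one of the following:

(a) $\sum\varepsilon_n^2=\infty$;

(b) $\mathfrak T$ is a gradient flow;

(c) there is $p\in\Gamma$ at which every $T(s)$ is Gâteaux differentiable.

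Then (1.1) is well defined and $x_n\to P_\Gamma x_0$.

**Proof** The argument has three steps.

**Step 1.** *Reduction to a cluster point of $\{u_n\}$.*

For $p\in\Gamma$, (2.2) gives
$$\begin{aligned}\|x_n-p\|^2-\|v_n-p\|^2\ge{}&\gamma_n(2-\gamma_nL)\|G_n\|^2+\|z_n-u_n\|^2\\&+\big(\|u_n-p\|^2-\|v_n-p\|^2\big).\end{aligned}\tag{3.1}$$
The three terms on the right are nonnegative. Hence every cut contains $\Gamma$, and Lemma 2.2 applies. The left side is $O(\|d_n\|)$, so $z_n-u_n\to0$ and $x^*\in\mathrm{Fix}(\mathfrak T)$.

By Lemma 2.1(i), the set $\{J_r^{B_2}Ax^*:r\ge b\}$ is relatively compact. Since $x_n\to x^*$, so are $\{z_n\}$ and $\{u_n\}$. By Lemma 2.2, it remains to show that some strong cluster point $u^*$ of $\{u_n\}$ equals $x^*$.

**Step 2.** *Case (a).*

Since $\sum\|d_n\|^2<\infty$, there is a subsequence along which $\|d_n\|/\varepsilon_n\to0$ and $u_n\to u^*$. If $2-\gamma_nL\ge\varepsilon_n/2$ for infinitely many of its indices, then $G_n\to0$ along them by (3.1), and $u^*=x^*$.

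Otherwise $t_n\|d_n\|\to0$ along the subsequence. Then (2.3) and (3.1) give $\int_0^b\|T(s)u^*-x^*\|^2ds=0$, and again $u^*=x^*$.

**Step 3.** *Cases (b) and (c).*

Let $u^*$ be any cluster point and put $u(s)=T(s)u^*$. The function $\|u(s)-x^*\|$ is nonincreasing, so (2.4) implies $u(s)\to x^*$. By (3.1), $\|u^*-p\|=\|x^*-p\|$. Hence $\|u(s)-p\|$ is constant. It suffices to show that $u(s)$ itself is constant.

In case (b), for almost every $s>0$,
$$\varphi(u(s))-\varphi(p)\le\langle-u'(s),u(s)-p\rangle=0 .$$
Thus $u(s)$ minimizes $\varphi$, and the orbit is constant.

In case (c), fix $h>0$ and let $V$ be the derivative of $T(h)$ at $p$. The map $T(h)$ preserves the distance between $p$ and $u(s)$, so it is affine on the segment joining them. Therefore $V(u(s)-p)=u(s+h)-p$.

The vectors whose norm is preserved by the contraction $V$ form the subspace $\ker(I-V^*V)$. It follows that $\|u(s)-u(0)\|=\|u(s+h)-u(h)\|$. Now let $h\to\infty$. ∎

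The next two examples are split feasibility problems, so $r_n$ plays no role. We take $L=1$ in their proofs; the general case follows on replacing $A,Q$ by $\sqrt LA,\sqrt LQ$. Both examples use unit vectors $e,e'$ with $\langle e,e'\rangle=\frac12$. For such vectors $\|e-e'\|=1$ and
$$\big\langle \xi e-\gamma\langle \xi e,e-e'\rangle(e-e'),\,e'\big\rangle=\frac{2+\gamma}4\,\xi.\tag{3.2}$$

**Theorem 3.2** Suppose that $\gamma_nL>2$ for some $n$. Then (1.1) fails for a split feasibility problem with $H_1=\mathbb R^2$, $H_2=\mathbb R$ and a semigroup satisfying both (b) and (c) of Theorem 3.1.

**Proof** Let $N$ be the first such index. Take
$$e=(1,0),\quad e'=(\tfrac12,\tfrac{\sqrt3}2),\quad Ax=\langle x,e-e'\rangle,\quad C=\mathbb Re',\quad Q=\{0\},\quad x_0=e .$$
Then $\Omega=\{0\}$. For an even integer $k\ge2$ and $\zeta>0$, put
$$\varphi(\xi,\eta)=\max_{|\sigma|\le2}\big\{k\sigma^{k-1}\eta-(k-1)\sigma^k(\xi+\zeta)\big\}.$$
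This finite convex function is minimal at $0$. On the open cone $|\eta|<2(\xi+\zeta)$ it equals $\eta^k/(\xi+\zeta)^{k-1}$. Its gradient flow leaves balls about $0$ invariant and is therefore smooth near $0$.

Along the orbit of $\rho e'$, $\rho>0$, the coordinate $\xi$ increases, $\eta$ decreases to $0$, and $k(\xi+\zeta)^2+(k-1)\eta^2$ is constant. So this orbit tends to $\psi(\rho)e$, where
$$\psi(\rho)=\sqrt{(\rho/2+\zeta)^2+\tfrac34(1-1/k)\rho^2}-\zeta .$$
Note that $0<\psi(\rho)<\rho$ and $\psi(\rho)\ge\rho\sqrt{1-1/k}-\zeta$. Choose $k$ large and $\zeta$ small, so that
$$\psi\big((2+\gamma_N)\xi/4\big)>\xi\qquad\text{for all }\xi\ge2^{1-N}.$$

First replace each mean in (1.1) by the limit of the orbit. By (3.2), the iterates are then $\xi_ne$, with $\xi_n/2\le\xi_{n+1}<\xi_n$ for $n<N$. The origin satisfies the first $N-1$ cuts strictly, while $\|y_N\|>\|x_N\|$.

Now run (1.1) with the flow of $\nu\varphi$ and let $\nu\to\infty$. The means are nonexpansive and tend to the orbit limits. The projection onto a finite system of linear inequalities is continuous in the coefficients wherever the system is strictly feasible. By induction, $x_n$ and $y_n$ tend to the values just described for each $n\le N$.

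Hence $\|y_N\|>\|x_N\|$ for large $\nu$, and the closed set $C_{N+1}$ misses $\Gamma=\{0\}$. ∎

For the endpoint we need a semigroup whose means carry one segment exactly onto a multiple of another.

**Lemma 3.3** There are unit vectors $e,e'\in\mathbb R^3$ with $\langle e,e'\rangle=\frac12$, and a number $0<\kappa\le\frac12\min\{1,b\}$, with the following property. For each $\Xi>0$, some nonexpansive semigroup on $\mathbb R^3$ fixes every point of $[0,\Xi]e$ and satisfies
$$S_t(\xi e')=(1-\kappa/t)\,\xi e\qquad(0\le\xi\le\Xi,\ t\ge b).\tag{3.3}$$

**Proof** Put $\tau_0=\exp(-\pi/2)$. Let $\tau(s)$ be the continuous function with $\tau(0)=1$ that has slope $-\nu$ until it reaches $\tau_0$, then slope $-\nu/(1+\tau_0^{-3})$ until it reaches $0$, and vanishes afterwards. It is convex. Choose $\nu$ so large that it vanishes for $s\ge\min\{1,b\}$.

On the unit sphere of $\mathbb R\times\mathbb C$ define the Lipschitz curve
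$$X(s)=\Big(\sqrt{1-\tfrac34\tau(s)^4},\ \tfrac{\sqrt3}2\,\tau(s)^{2-2i}\Big).$$
It runs from $e'=(\frac12,\frac{\sqrt3}2)$ to $e=(1,0)$ and stays there. Since $\tau_0^{-2i}=-1$,
$$\int_0^\infty\tau(s)^{2-2i}ds=\frac{1+\tau_0^{-2i}}{\nu(3-2i)}=0 .$$
Thus $\int_0^tX(s)\,ds=(t-\kappa)e$ for $t\ge b$, with $\kappa$ in the stated range.

We claim that, with right derivatives,
$$\langle X'(s)-X'(s'),X(s)-X(s')\rangle\le0\qquad(s<s').\tag{3.4}$$
We may assume $\tau(s)>0$. The first coordinate of $X$ is concave and nondecreasing, so its contribution is nonpositive. Put $q=\tau(s')/\tau(s)$ and $\vartheta=\tau'(s')/\tau'(s)$, both in $[0,1]$. The second coordinate contributes $\frac32\tau'(s)\tau(s)^3\Phi$. Here $\Phi=1$ if $q=0$, and otherwise, with $\phi=-2\log q$,
$$\Phi=1+\vartheta q^3-\vartheta q(\cos\phi+\sin\phi)-q^2(\cos\phi-\sin\phi).$$

As $\Phi$ is affine in $\vartheta$, we check $\Phi\ge0$ at the two ends. At $\vartheta=0$, use $\sin\phi\ge0$ if $\phi\le\pi$, and $q^2<\frac12$ if $\phi>\pi$. At $\vartheta=1$, the Cauchy–Schwarz inequality gives $\Phi\ge1+q^3-\sqrt{2q^2+2q^4}$, and
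$$(1+q^3)^2-2q^2-2q^4=(1-q)^2(1+2q+q^2+2q^3+q^4)\ge0 .$$
This proves (3.4).

Since $\langle X',X\rangle=0$, (3.4) implies that the bounded set
$$\{(\xi X(s),-\xi X'(s)):0\le\xi\le\Xi,\ s\ge0\}$$
is monotone. By Lemma 2.1(iii) and (ii), the curves $\xi X$ are orbits of a nonexpansive semigroup on $\mathbb R^3$. ∎

**Theorem 3.4** Suppose that $\gamma_nL\le2$ for all $n$, that $\{\varepsilon_n\}$ is nonincreasing, and that $\sum\varepsilon_n^2<\infty$. Then there are a split feasibility problem with $H_1=\mathbb R^3\oplus\ell^2$ and $H_2=\mathbb R^4$, a nonexpansive semigroup and a point $x_0$ such that:

(1) $\Gamma$ is nonempty and bounded;

(2) the sequence (1.1) converges strongly to a point $x^*\in\mathrm{Fix}(\mathfrak T)$ with $x^*\notin C$ and $Ax^*\notin Q$.

**Proof** We first prescribe the iterates and cuts, and then construct a problem that produces them. The iterations are grouped into blocks. Within a block the iterates move mostly sideways, so that a whole block advances only about as far as its first cut requires.

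Take $e,e',\kappa$ from Lemma 3.3. Define $\lambda_n$ by
$$1-\lambda_n=\frac{2+\gamma_n}4\Big(1-\frac\kappa{t_n}\Big),$$
and put $\mu=(1-c)\kappa/32$. Then
$$8\mu\varepsilon_n\le\beta_n\lambda_n\le\lambda_n\le\varepsilon_n/2.\tag{3.5}$$
Below, $M$ is sufficiently large in terms of $\mu$ and $b$, and $N\ge2$ is chosen sufficiently large after $M$. Constants in $O(\cdot)$ are absolute. We write $f=-e$, and $\hat w$ denotes the $\ell^2$ component of $w$.

**Step 1.** *The first $N$ points.*

For $\xi_*>0$ put
$$\eta_n=\xi_*\varepsilon_n,\qquad \zeta_j=\xi_*+j\mu\eta_N>0\quad(j=-1,0,1),$$
$$F_n(\xi)=\lambda_n\xi+\Big(1-\frac\kappa{t_n}\Big)\frac{\gamma_n}{16}\sum_{j=-1}^1(\xi-\zeta_j)_+ .$$
For $\xi>0$ we have $0<F_n(\xi)\le\xi$. Starting from $\xi_N=\xi_*$, the intermediate value theorem gives $\xi_1>\dots>\xi_N$ with
$$\xi_{n+1}=\xi_n-\tfrac12\beta_nF_n(\xi_n)\qquad(n<N).\tag{3.6}$$
These equations are homogeneous under scaling of $\xi_*$ and the $\xi_n$. Normalize them so that $\xi_1-\xi_*=1$.

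By (3.5), $\xi_{N-1}\ge\zeta_1$ and $\xi_*\le1/(4\mu\varepsilon_1)$. The last bound does not depend on $N$. So for large $N$,
$$M^4\eta_N\le1,\qquad\eta_N+M^4\sum_{i>N}\eta_i^2\le\min\{1,\xi_*/2\}.\tag{3.7}$$

Set $x_0=\xi_1e$. The intended iterates are $x_0+w_n$ with $w_n\in\mathbb Rf\oplus\ell^2$. For $n\le N$ take $w_n=(\xi_1-\xi_n)f$, so that $w_N=f$. For every $n$ we write $h_n=\langle w_n,f\rangle$ and $\xi_n=\xi_1-h_n$.

Put $\rho_N=F_N(\xi_*)$ and $\rho_n=\lambda_n\xi_n$ for $n>N$. Whenever $n\ge N$ and $\xi_n\in[\xi_*/2,\xi_*]$, (3.5) gives
$$4\mu\eta_n\le\beta_n\rho_n\le\rho_n\le\eta_n.\tag{3.8}$$

**Step 2.** *The remaining points and cuts.*

Let $n_0=N$, and let $n_{k+1}$ be the least $n>n_k$ with $M^4\sum_{n_k<i\le n}\eta_i^2>\eta_n$. It exists because $\eta_n\to0$. By (3.7), the block $I_k=\{n:n_k<n<n_{k+1}\}$ is nonempty. Put $\sigma_k=M^2\sum_{i\in I_k}\eta_i^2$. Since $\{\eta_n\}$ is nonincreasing,
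$$\sigma_k\le M^{-2}\eta_n\quad(N\le n<n_{k+1}),\qquad\sum_k\eta_{n_k}\le\min\{1,\xi_*/2\}.\tag{3.9}$$

Choose mutually orthogonal subspaces $E_k\subset\ell^2$ with $\dim E_k=|I_k|$. As $\sigma_k<1$, there are orthonormal vectors $q_i\in\mathbb Rf\oplus E_k$, $i\in I_k$, with $\langle q_i,f\rangle=M\eta_i$. The vector $p_k=f-M\sum_{i\in I_k}\eta_iq_i$ is orthogonal to them, and
$$\|p_k\|^2=\langle p_k,f\rangle=1-\sigma_k,\qquad\|\hat p_k\|^2=\sigma_k(1-\sigma_k).$$

Let $R_{-1}=1$, $\vartheta_0=0$, and $\vartheta_k=4\eta_{n_k}$ for $k\ge1$. Define successively
$$\begin{aligned}w_{n_k}&=R_{k-1}f-\vartheta_k\hat p_k,\\ R_k&=R_{k-1}-\vartheta_k\sigma_k+\frac{\beta_{n_k}\rho_{n_k}}{2(1-\sigma_k)},\\ w_n&=R_k\Big(f-M\sum_{i\in I_k,\ i\ge n}\eta_iq_i\Big)\qquad(n\in I_k).\end{aligned}$$
In particular $w_{n_k+1}=R_kp_k$.

If $1\le R_{k-1}\le1+\min\{1,\xi_*/2\}$, then (3.8) holds at $n_k$, and $R_k(1-\sigma_k)\ge R_{k-1}-3\sigma_k+2\mu\eta_{n_k}$. Hence, for $n\in I_k$,
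$$R_{k-1}+\tfrac32\mu\eta_{n_k}\le R_k(1-\sigma_k)\le h_n\le R_k\le R_{k-1}+\eta_{n_k}.\tag{3.10}$$
By (3.9) and induction, (3.10) holds for every $k$. So $1\le R_k\le2$, the sequence $\{h_n\}$ increases, $\xi_n\ge\xi_*/2$, and (3.8) holds for all $n\ge N$. Also
$$\hat w_n\in E_k,\qquad\|\hat w_n\|\le2\sqrt{\sigma_k}\qquad(n_k\le n<n_{k+1}).\tag{3.11}$$

For $n\in I_k$ let $\delta_n=w_{n+1}-w_n$. This equals $R_kM\eta_nq_n$, with the extra term $-\vartheta_{k+1}\hat p_{k+1}$ when $n=\max I_k$. These increments are orthogonal to each other and to $p_k$. They satisfy
$$\|\delta_n\|\ge M\eta_n,\qquad 0\le\langle\delta_n,f\rangle\le\|\delta_n\|^2 .$$
Put $\delta_n^\circ=\delta_n/\|\delta_n\|^2$ for $n\in I_k$, and $\delta_{n_k}^\circ=0$. Define the normals
$$g_n=f\ \ (n<N),\qquad g_{n_k}=p_k,\qquad g_n=p_k+\Delta_n\big(\delta_n^\circ-\tfrac12\delta_{n-1}^\circ\big)\ \ (n\in I_k).$$

For $0\le\Delta_n\le\eta_n$ we have $\|g_n-f\|\le3/M$. The intermediate value theorem therefore lets us choose
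$$\Delta_n=\frac{\beta_n\rho_n\|g_n\|^2}{2\langle g_n,f\rangle}\in\big[\tfrac14\beta_n\rho_n,\ \beta_n\rho_n\big]\subset[\mu\eta_n,\eta_n].$$
For $n\ge N$ let $D_n=\rho_ng_n/\langle g_n,f\rangle$. The coefficient of $g_n$ here lies in $(0,2\eta_n]$. The choices of $R_k$ and $\Delta_n$ say exactly that
$$\langle w_{n+1}-w_n,D_n\rangle=\tfrac12\beta_n\|D_n\|^2\qquad(n\ge N).\tag{3.12}$$

**Step 3.** *Each $w_m$ is the point of least norm satisfying*
$$\langle w-w_{n+1},g_n\rangle\ge0\qquad(n<m).\tag{3.13}$$

We first check feasibility. For $n<N$ it follows from the monotonicity of $\{h_n\}$. Let $n_k\le n<n_{k+1}$. For $n<m\le n_{k+1}$, orthogonality gives equality in (3.13).

The vector $g_n$ lies in $\mathbb Rf\oplus E_k$, except when $n=\max I_k$. In that case it also has a component in $E_{k+1}$, of norm at most $4\eta_{n_{k+1}}\sqrt{\sigma_{k+1}}/(M^2\eta_n)$. By (3.9) and (3.11),
$$|\langle\hat w_m,g_n\rangle|\le8M^{-4}\eta_{n_{k+1}}\qquad(m\ge n_{k+1}).\tag{3.14}$$
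For $m>n_{k+1}$, (3.10) now gives
$$\langle w_m-w_{n+1},g_n\rangle=\langle w_m-w_{n_{k+1}},g_n\rangle\ge(\mu-16M^{-4})\eta_{n_{k+1}}>0 .$$

It remains to write $w_m$ as a nonnegative combination of normals for which equality holds. This is clear for $m\le N$. For $n_k<m\le n_{k+1}$, put $\nu_i=\sum_{j=i}^{m-1}2^{i-j}\|\delta_j\|^2$. With sums over $n_k<i<m$,
$$w_m=R_kp_k+\sum\delta_i=\Big(R_k-\sum\frac{\nu_i}{\Delta_i}\Big)p_k+\sum\frac{\nu_i}{\Delta_i}\,g_i .$$
All coefficients are nonnegative, because
$$\sum\frac{\nu_i}{\Delta_i}\le\frac{2(4\sigma_k+\sigma_{k+1})}{\mu\,\eta_{n_{k+1}-1}}\le\frac{10}{\mu M^2}\le1 .$$

**Step 4.** *Let $U_n=\hat w_n+\hat D_n$ for $n\ge N$, and let $K$ be the closed convex hull of $0$ and these points. Then $P_K\hat w_n=U_n$ for $n>N$.*

We must show that $\Lambda=\langle\hat g_n,\cdot\rangle$ attains its minimum over $\{0\}\cup\{U_m:m\ge N\}$ at $U_n$.

Suppose first that $n\in I_k$. For $m\in I_k$,
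$$\Lambda(w_m)=\langle g_n,w_m-w_{n_{k+1}}\rangle+\langle g_n,\hat w_{n_{k+1}}\rangle+\langle g_n,f\rangle(R_k-h_m).$$
The first term is $-\Delta_n/2$, $-\Delta_n$ or $0$, according as $m<n$, $m=n$ or $m>n$. The other two terms are $O(M^{-2}\eta_n)$ by (3.9), (3.10) and (3.14).

For $m\notin I_k$ we have $\Lambda(w_m)=O(M^{-2}\eta_n)$. Indeed, this value is zero for $m<n_k$ and is bounded by (3.14) for $m\ge n_{k+1}$. For $m=n_k$, use $\hat w_{n_k}=-\vartheta_k\hat w_{n_k+1}/R_k$.

Each $D_m$ is a linear combination of the $w_i$ whose coefficients have absolute sum $O(M^{-2})$. This follows from $p_j=w_{n_j+1}/R_j$, $\|\delta_i\|\ge M\eta_i$, (3.7) and the monotonicity of $\{\eta_i\}$. Hence $\Lambda(D_m)=O(M^{-2}\eta_n)$ for all $m$. Therefore
$$\Lambda(U_n)=-\Delta_n+O(M^{-2}\eta_n),\qquad\Lambda(U_m)\ge-\tfrac12\Delta_n-O(M^{-2}\eta_n)\quad(m\ne n).$$
Since $\Delta_n\ge\mu\eta_n$, the claim follows in this case.

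Suppose next that $n=n_k$ with $k\ge1$, so that $\Lambda=\langle\hat p_k,\cdot\rangle$. The definitions give
$$\Lambda(U_n)\le-\tfrac12\vartheta_k\|\hat p_k\|^2,\qquad\Lambda(U_{n-1})\ge-2M^{-2}\vartheta_k\|\hat p_k\|^2 .$$
For $m\in I_k$ we have $\Lambda(U_m)\ge0$, because
$$\Lambda(w_m)=(1-\sigma_k)(R_k-h_m)\ge(1-\sigma_k)M^2\eta_m^2,$$
$$\Lambda(g_m)=(1-\sigma_k)(1-\langle g_m,f\rangle)\ge-(1-\sigma_k)\eta_m .$$
All other $U_m$ are orthogonal to $E_k$. This proves the claim.

**Step 5.** *The problem.*

Let $\mathfrak T$ act on $\mathbb R^3$ as in Lemma 3.3 with $\Xi=\xi_1$, and as the identity on $\ell^2$. Put
$$a=\tfrac23(e+e'),\qquad\omega=\frac{16\,U_N}{\gamma_N\mu\eta_N},\qquad a_{\pm1}=a-\omega,\qquad a_0=a+2\omega .$$
Then $\langle a,e\rangle=\langle a,e'\rangle=1$, $\omega\in E_0$ and $\|\omega\|\le32\sqrt{\sigma_0}/(b\mu)$. Define
$$Ax=\Big(\langle x,e-e'\rangle,\ \big(\tfrac14\langle x,a_j\rangle\big)_{j=-1}^1\Big),$$
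$$C=\mathbb Re'\oplus K,\qquad Q=\{0\}\times\prod_{j=-1}^1(-\infty,\zeta_j/4].$$
The $a_j$ are orthogonal to $e-e'$ and $\sum\|a_j\|^2\le16$, so $\|A\|=1$. Also $0\in\Gamma\subset K$, which proves (1).

We show by induction that $x_n=x_0+w_n$. For this problem,
$$z_n=x_n-\gamma_n\langle x_n,e-e'\rangle(e-e')-\frac{\gamma_n}{16}\sum_j\big(\langle x_n,a_j\rangle-\zeta_j\big)_+a_j .$$

If $n\le N$, then $x_n=\xi_ne$ and
$$\hat z_n=\frac{\gamma_n}{16}\big[(\xi_n-\zeta_{-1})_+-2(\xi_n-\zeta_0)_++(\xi_n-\zeta_1)_+\big]\,\omega .$$
This is $0$ for $n<N$ and $U_N$ for $n=N$, so it lies in $K$. Moreover $\langle z_n,e'\rangle\in[0,\xi_1]$. By (3.2) and (3.3), $d_n=F_n(\xi_n)f$ for $n<N$, and $d_N=D_N$.

If $n>N$, then (3.9)–(3.11) give
$$\langle x_n,a_j\rangle\le\xi_*-\tfrac32\mu\eta_N+\frac{128\,\sigma_0}{b\mu}\le\zeta_{-1}.$$
So the sum in $z_n$ vanishes. By Step 4, $u_n=\frac{2+\gamma_n}4\xi_ne'+U_n$. Hence $v_n=(1-\lambda_n)\xi_ne+U_n$, that is, $d_n=D_n$.

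By (2.1), (3.6) and (3.12), the cuts are the half-spaces (3.13) translated by $x_0$. Step 3 gives $x_{n+1}=x_0+w_{n+1}$, completing the induction.

Finally, $\hat w_n\to0$ and $\xi_n$ decreases to some $\xi_\infty\ge\xi_*/2$. The limit $x^*=\xi_\infty e$ has the properties in (2). ∎

Linear semigroups cannot undo a reflection in this way, and they allow longer steps.

**Theorem 3.5** The method (1.1) succeeds for all problems with a linear nonexpansive semigroup, and all $x_0$, if and only if
$$\gamma_nL\le\frac{2+8\alpha_n}{1+3\alpha_n}\qquad\text{for all }n.\tag{3.15}$$

**Proof** Put $\chi_n=1-2/(\gamma_nL)$. Then (3.15) means $\chi_n\le\alpha_n/(1+4\alpha_n)$.

**Step 1.** *Sufficiency.*

Let $W_n=\|z_n-u_n\|^2+\frac13\|u_n-v_n\|^2$, so that $\|z_n-v_n\|^2\le4W_n$. For $p\in\Gamma$, (2.2) and Lemma 2.3 give
$$\|v_n-p\|^2\le\|x_n-p\|^2+\chi_n\|x_n-z_n\|^2-W_n.\tag{3.16}$$
By the Cauchy–Schwarz inequality,
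$$\frac{\alpha_n}{1+4\alpha_n}\|x_n-z_n\|^2\le W_n+\alpha_n\|d_n\|^2 .$$
Consequently
$$\|y_n-p\|^2=\alpha_n\|x_n-p\|^2+\beta_n\|v_n-p\|^2-\alpha_n\beta_n\|d_n\|^2\le\|x_n-p\|^2,$$
and Lemma 2.2 applies. Since $\chi_n\le\frac15$ and $d_n\to0$, (3.16) yields $W_n\le\frac45W_n+o(1)$. So $z_n,u_n\to x^*$, and $x^*=P_\Gamma x_0$.

**Step 2.** *Necessity.*

Suppose that (3.15) fails at $N$, and write $g=\gamma_NL$, $\alpha=\alpha_N$. On $H_1=H_2=\mathbb C$ take $x_0=1$ and
$$A=\sqrt L\,I,\qquad B_1=i\omega_1/r_N,\qquad B_2=i\omega_2/r_N,\qquad T(s)=\exp(-2i\omega_3s/t_N),$$
where $\omega\in\mathbb R^3\setminus\{0\}$. Then $\Gamma=\{0\}$ and $y_n=\mu_n(\omega)x_n$, with $\mu_n$ real analytic on $\mathbb R^3$. Taylor expansion gives
$$\frac{|\mu_N|^2-1}{1-\alpha}=\chi_Ng^2\omega_2^2-\omega_1^2-\tfrac13\omega_3^2-\alpha(g\omega_2+\omega_1+\omega_3)^2+O(|\omega|^3).$$
At $(\omega_1,g\omega_2,\omega_3)=(-\alpha,1+4\alpha,-3\alpha)$, the quadratic form equals
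$$(1+4\alpha)^2\Big(\chi_N-\frac\alpha{1+4\alpha}\Big)>0 .$$
So $|\mu_N|>1$ on a nonempty open set.

No $|\mu_n|$ is identically $1$, as one sees on the $\omega_1$-axis. By analyticity we can choose $\omega$ in that open set with $|\mu_n|\ne1$ for all $n\le N$. Let $m$ be the first index with $|\mu_m|>1$. Inductively, for $n\le m$ the origin is interior to $C_n$, and hence $x_n\ne0$. Thus $0\notin C_{m+1}$, and the method fails. ∎

**Remark 3.6** The paper [1] also assumes that $\langle A^*x,y\rangle$ is bounded below by a positive multiple of $\|x\|\|y\|$. Replacing $y$ by $-y$ shows that this cannot hold in nonzero spaces. What the proof in [1] uses is that $A^*$ is bounded below.

Our convergence results do not need this, and imposing it does not remove the examples. It already holds in Theorems 3.2 and 3.5. In Theorem 3.4, add to the $a_j$ three orthonormal vectors of $\ell^2$ orthogonal to all $E_k$. Then $A$ is onto, and $P_K$ deletes the new components.

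**Remark 3.7** If $\gamma_nL\le2$ and $\sum\varepsilon_n<\infty$, failure occurs already in $\mathbb R^3$, with no monotonicity assumption. Use Lemma 3.3 with $A,C,Q,x_0$ defined as in Theorem 3.2. Then
$$x_{n+1}=(1-\beta_n\lambda_n/2)\,x_n,$$
which has a nonzero limit. We do not determine the exact series condition in finite dimensions, or for nonmonotone $\{\varepsilon_n\}$.

## 4 Applications

### 4.1 Split optimization problems

Let $B_j=\partial\varphi_j$, with $\varphi_j$ proper, convex and lower semicontinuous. Then $\Omega$ consists of the minimizers $x$ of $\varphi_1$ for which $Ax$ minimizes $\varphi_2$. Normal cones are subdifferentials, so Theorems 3.1, 3.2 and 3.4 give the following result.

**Theorem 4.1** Assume (1.2), with $\gamma_n\equiv\gamma$ and $\{t_n\}$ nondecreasing. Then (1.1) succeeds for all split optimization problems and nonexpansive semigroups with $\Gamma\ne\emptyset$, and all $x_0$, if and only if
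$$\gamma<2/L,\qquad\text{or}\qquad\gamma=2/L\ \text{ and }\ \sum t_n^{-2}=\infty .$$
The same criterion holds for general split variational inclusions.

For example, with $t_n=n^p$, $p>0$, Theorems 3.4 and 4.2 of [1] extend to $\gamma=2/L$ exactly when $p\le\frac12$.

### 4.2 The scheme for asymptotically nonexpansive semigroups

In [1], a semigroup is called asymptotically nonexpansive if $T(s)^n$ is $k_n$-Lipschitz for all $s\ge0$, where $k_n\to1$. Since $T(t)=T(t/n)^n$, such a semigroup is nonexpansive, and one may take $k_n\equiv1$. With that choice, scheme (3.3) of [1] is (1.1) with $t_n=ns_n$, because
$$\frac1{s_n}\int_0^{s_n}T(s)^nu\,ds=S_{ns_n}u .$$

Conditions (1) and (2) of [1, Theorem 3.2] require that $\Gamma$ be nonempty and bounded, and that $\|S_{t_n}x_n-T(h)S_{t_n}x_n\|\to0$ for each $h>0$.

**Theorem 4.2** Let $k_n\equiv1$ and $\gamma=2/L$. Let $\{s_n\}$ be positive and nondecreasing, and let $\alpha_n,r_n$ satisfy (1.2). There is a split optimization problem, with a semigroup and an initial point, for which both conditions hold but scheme (3.3) of [1] converges strongly to a point outside $\Gamma$.

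**Proof** The sequence $\varepsilon_n=1/(ns_n)$ is decreasing and square summable, so Theorem 3.4 applies. Its limit is a common fixed point of the semigroup, which implies the second condition. ∎

Thus the endpoint $2/L$ cannot be added to Theorems 3.2 and 4.1 of [1].
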